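# Cluster-Robust Inference for Endogenous Latent-Space Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of network cluster-robust inference conditions on the network. It therefore does not cover averages, such as degree or triangle counts, that describe how the network formed. We show by example that cluster-robust and HAC methods can both fail for such averages, even when clusters have vanishing conductance. We propose to blur clusters by a few rounds of local averaging at increasing radii. For averages over the giant component of one sparse network, this gives consistent standard errors and asymptotically exact confidence intervals. It also gives a valid randomization test with a fixed number of suitably constructed clusters. The main assumptions are that links form locally from independent primitives on a homogeneous latent torus, the giant component is locally connected, and the variance is nondegenerate. The researcher needs an upper bound on the latent dimension, but neither the positions nor the formation model. We verify the structural assumptions for all supercritical Poisson random geometric graphs, and for random connection and weakly strategic models with a large enough constant Poisson intensity.

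## 1 Introduction

Researchers who observe one large network often compute clusters from it and then treat them as independent. Leung (2023) shows when this is justified. Under weak dependence, the clusters must have low conductance, meaning that only a small share of each cluster's links leave it. He also shows that networks formed in a latent Euclidean space are leading examples in which such clusters exist.

That analysis holds the network fixed and requires each unit's moment to have mean zero given the network. No nonzero function of the network can meet this requirement. The theory thus excludes the average degree, triangle counts, and the other moments used to study network formation. These moments satisfy central limit theorems even under strategic link formation (Leung and Moon, 2026). The difficulty is to estimate their variance. Dependence operates through positions that are typically unobserved, and the only guide to those positions is the network whose randomness we want to measure.

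**Contributions.** We first show that conductance no longer certifies validity. In a simple model, a partition with vanishing conductance makes the randomization test of Canay, Romano and Shaikh (2017) reject a true null with probability tending to one. In the same model, the uniform-kernel network HAC estimator converges to five times the variance in two dimensions, and diverges in higher dimensions.

We then give a remedy. Each unit spreads its observation over nearby units, and this is repeated a fixed number of times at increasing radii. Suppose that formation is local and homogeneous and that the network is locally connected. Theorem 1 shows that the resulting sums are uniformly close to sums with *nonrandom* weights on the latent space.

When the variance is nondegenerate, this has three consequences. Theorem 2 gives confidence intervals asymptotically equivalent to those that use the true variance. Theorem 3 restores the validity of the randomization test for stable partitions with sufficiently low conductance, and Proposition 2 constructs such a partition from the adjacency matrix. Theorem 4 extends the confidence intervals to models that are only locally homogeneous. To our knowledge, these are the first consistent standard errors for moments of a sparse, strategically formed network that use neither positions nor a fitted formation model.

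**Related Literature.** Bester, Conley and Hansen (2011) and Ibragimov and Müller (2010) study nonrandom spatial or temporal clusters. Kojevnikov, Marmer and Song (2021), like Leung (2023), condition on the network. Leung (2019) studies HAC estimators for games played on networks under first-order stationarity conditions. Conley (1999) and Kelejian and Prucha (2007) allow bounded errors in measured distances. Here the errors are unbounded and are functions of the outcome itself.

For a single network with unknown dependence, the resampling tests of Song (2016) and Leung (2022) avoid variance estimation at the cost of a rate slower than $\sqrt n$. Lunde (2026) justifies i.i.d. inference on small subsamples in graphon models. Network bootstraps and jackknives (Bhattacharyya and Bickel, 2015; Lin, Lunde and Sarkar, 2020) assume that links are independent given unit types, which rules out strategic interactions.

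Our proof borrows Kesten's (1993) argument that a path distance is sensitive only to changes near a shortest path. It also uses the mass-transport principle (Benjamini, Lyons, Peres and Schramm, 1999). Bounding a smoothed field through its sensitivity to a random medium is familiar from stochastic homogenization (Gloria, Neukamm and Otto, 2015). The new element is a sequence of radii for which these sensitivities can be controlled by induction in every dimension.

Section 2 defines the procedures, and Section 3 explains them. Section 4 states the formal results, and Section 5 gives examples. Proofs are in the appendix.

## 2 Setup

We observe a connected, undirected network $\mathbf A$ on a set $\mathcal N$ of $n$ units, and a scalar $W_i$ for each unit. In applications, $\mathcal N$ is the giant component of a larger network. All of $\mathcal N$, $\mathbf A$ and $W$ are random, and $W_i$ may be a function of $\mathbf A$. Define

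$$
\theta_0=\frac{\mathbf E\sum_{i}W_i}{\mathbf E\,n},\qquad
\hat\theta=\frac1n\sum_i W_i,\qquad
\sigma^2=\frac{\operatorname{Var}\big(\sum_i(W_i-\theta_0)\big)}{\mathbf E\,n}.
$$

Let $\rho(i,u)$ denote path distance. The *conductance* of a set of units is the number of links leaving it divided by the sum of its degrees.

The latent space is the torus $\mathbb T=(\mathbb Z/N\mathbb Z)^d$ with sup-distance $|x-y|$. We call its elements *cells*. Unit $i$ lies in an unobserved cell $x_i$. Models with continuous positions are included by taking cells to be unit cubes. Limits are taken as $N\to\infty$ with $d$ fixed, and $\theta_0$ and $\sigma^2$ may depend on $N$.

### 2.1 Blurred Clusters

Choose integers $k,b\ge 2$, and set $r_j=b^j$ and $R=b^k$. Define row-stochastic matrices

$$
K_j(i,u)=\frac{(1-\rho(i,u)/r_j)_+}{\sum_{v\in\mathcal N}(1-\rho(i,v)/r_j)_+},
\qquad K=K_1K_2\cdots K_k .
$$

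The entry $K_{iu}$ is the probability that a walk from $i$ ends at $u$ after $k$ jumps of increasing range. We view column $u$ of $K$ as a soft cluster centered at $u$. Given a partition $\mathcal C_1,\dots,\mathcal C_L$ of $\mathcal N$, the *blurred membership* of $i$ in cluster $\ell$ is $q_{i\ell}=\sum_{u\in\mathcal C_\ell}K_{iu}$.

### 2.2 Inference Procedures

Our variance estimator averages over all the soft clusters:

$$
\hat\sigma^2=\frac1n\sum_{u\in\mathcal N}\frac{\big(\sum_iK_{iu}(W_i-\hat\theta)\big)^2}{\sum_iK_{iu}^2}. \tag{1}
$$

It is nonnegative and has the form of a tapered block estimator (Künsch, 1989). The confidence interval is $\hat\theta\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$.

For a test of $\theta_0=\theta$ with a fixed number $L\ge2$ of clusters, let

$$
\hat\theta_\ell=\frac{\sum_iq_{i\ell}W_i}{\sum_iq_{i\ell}},\qquad
T_\ell=|\mathcal C_\ell|^{1/2}(\hat\theta_\ell-\theta). \tag{2}
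$$

The *blurred randomization test* rejects if at most a fraction $\alpha$ of the vectors $\pi\in\{-1,1\}^L$ satisfy $|\sum_\ell\pi_\ell T_\ell|\ge|\sum_\ell T_\ell|$. The unblurred test uses $q_{i\ell}=\mathbf 1\{i\in\mathcal C_\ell\}$ instead.

## 3 Summary of Results and Recommendations

### 3.1 Conductance

A good cluster has about $N^d$ units, of which about $N^{d-1}$ lie on its boundary. If the network is fixed, boundary units affect only covariances, and $N^{d-1}$ is negligible relative to $N^d$. If the network is the outcome, a unit's side of the boundary can be correlated with $W_i$. The cluster sum can then be shifted by order $N^{d-1}$. This is at least as large as its standard deviation $N^{d/2}$ whenever $d\ge2$.

Consider the following *leaf model*. Each cell has a hub, linked to the hubs of the $2d$ adjacent cells. Independently with probability $1/2$, the cell also has a leaf linked only to its hub. Let $W_i$ indicate that $i$ has degree one.

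**Proposition 1.** *Consider the leaf model with $d\ge2$.*

*(a) Let $\hat\sigma^2_{\rm HAC}=n^{-1}\sum_{i,j}(W_i-\hat\theta)(W_j-\hat\theta)\mathbf 1\{\rho(i,j)\le r\}$, for integers $r\to\infty$ with $r=o(N)$. Then $\hat\sigma^2_{\rm HAC}/\sigma^2$ tends in probability to $5$ if $d=2$, and to infinity if $d\ge3$.*

*(b) Suppose $2^{1-L}\le\alpha$. There is a partition computed from $\mathbf A$, with asymptotically equal cluster sizes and maximal conductance $O_p(1/N)$, for which the unblurred test rejects the true null with probability tending to one.*

The partition in (b) is deliberately unfavorable. Its role is to show that a conductance diagnostic cannot detect the problem. The blurred test is valid for that same partition by Theorem 3.

### 3.2 Intuition

Blurring removes sharp boundaries, but the weights $K_{iu}$ still depend on the network. Two features control this dependence.

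First, the rows of $K_j$ sum to one, so each round moves the residuals $W_i-\theta_0$ without changing their total. In a homogeneous model, every cell therefore ends with expected residual zero, however strongly weights and residuals are correlated.

Second, the radii increase gradually. Randomness in a short-range round only rearranges residuals locally, and later rounds smooth this away. Randomness in a long-range round acts on residuals that earlier rounds have already made small.

### 3.3 Practical Recommendations

**Tuning.** Given an upper bound $\bar d$ on the dimension, take $k\ge(\bar d^2+3\bar d+6)/4$. Four rounds suffice in two dimensions and six in three. Take $b=\lceil\operatorname{diam}(\mathbf A)^{\gamma/k}\rceil$. Any $\gamma\in(0,1)$ is valid for (1) in homogeneous models.

**Computing clusters.** Draw seeds $s_1,\dots,s_L$ uniformly from $\mathcal N$ and $U_1,\dots,U_L$ uniformly from $[0,1]$, all independently. Let $\zeta=\frac12\min_{\ell\ne m}\rho(s_\ell,s_m)$. Assign $i$ to the cluster minimizing

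$$
\rho(i,s_\ell)+\zeta U_\ell. \tag{3}
$$

Random offsets of this kind are used by Miller, Peng and Xu (2013). For the blurred test with these clusters, take $k\bar d/(k\bar d+2)<\gamma<1$.

**Remark 1 (Small components).** The restriction to the giant component cannot be dropped in general. To the lattice of hubs, add isolated units independently in each cell. Let their number be $\text{Poisson}(2)$ in one model and $\text{Poisson}(1)+2\,\text{Poisson}(1/2)$ in another, and let $W_i$ indicate isolation. The two values of $\sigma^2$ have ratio $3/2$. Only the total number of isolated units is observed. By the local limit theorem, its two laws have total variation distance bounded away from one. No variance estimator is consistent in both models.

## 4 Asymptotic Theory

An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(N^{-D})$ for every $D$. Terms $o(1)$ in exponents are nonrandom.

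The data are generated by primitives $\omega=(\omega_x)_{x\in\mathbb T}$, such as positions, types and shocks. Units in cell $x$ occupy some of the *slots* $(x,1),(x,2),\dots$. The *record* of $x$ lists its occupied slots together with their statistics and links. Slots are not observed.

**Assumption 1 (Local Formation).** (a) The $\omega_x$ are independent. There are an integer $\Lambda=N^{o(1)}$ and functions $\Phi_x$ such that, w.o.p., the following hold for every $x$. The record of $x$ equals $\Phi_x(\omega_y:|y-x|\le\Lambda)$. It uses only the first $\Lambda$ slots, has $|W_i|\le\Lambda$, and has links only to cells within distance $\Lambda$. (b) $\mathbf E(n+\sum_i|W_i|)^4\le N^{O(1)}$.

This is a stabilization condition of the kind used by Leung and Moon (2026). When cell counts, statistics, link lengths and ranges of influence have exponential tails, $\Lambda$ can be a power of $\log N$.

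**Assumption 2 (Homogeneity).** The $\omega_x$ are identically distributed, and each $\Phi_x$ is the translate of $\Phi_0$.

**Assumption 3 (Local Connectivity).** W.o.p., every cell is within distance $\Lambda$ of a unit, and $\rho(i,u)\le\Lambda(1+|x_i-x_u|)$ for all units $i,u$.

**Assumption 4 (Tuning).** The integer $k\ge(d^2+3d+6)/4$ is fixed. The integer $b$ may depend on the data, and w.o.p. $R=N^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1)$.

Assumptions 1 and 3 imply $\operatorname{diam}(\mathbf A)=N^{1+o(1)}$ w.o.p., so the rule in Section 3.3 satisfies Assumption 4.

**Assumption 5 (Nondegeneracy).** $\sigma^2\ge N^{-o(1)}$.

**Theorem 1 (Nonrandom Weights).** *Under Assumptions 1–4, there are nonrandom functions $f=f_{N,b}\colon\mathbb T\to[0,\infty)$ such that, w.o.p.,*

$$
\max_{i,u\in\mathcal N}|K_{iu}-f(x_u-x_i)|\le N^{o(1)}\,\frac{R^{-d}}{b}, \tag{4}
$$

$$
\max_{u\in\mathcal N}\Big|\sum_{i\in\mathcal N}\big(K_{iu}-f(x_u-x_i)\big)(W_i-\theta_0)\Big|\le N^{o(1)}\,\frac{R^{-d/2}}{b}. \tag{5}
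$$

The weights have size about $R^{-d}$, and the weighted sums have size about $R^{-d/2}$. Both errors are thus smaller by the factor $b$, which is a power of $N$. The substance of the theorem is (5). Summing (4) over $i$ would give a bound too large by a factor $R^{d/2}$.

**Theorem 2 (Standard Errors).** *Under Assumptions 1–4, w.o.p.,*

$$
|\hat\sigma^2-\sigma^2|\le N^{o(1)}\big(b^{-1}+(R/N)^{d/2}\big).
$$

*If Assumption 5 also holds, then $\hat\sigma/\sigma\overset{p}{\to}1$ and $\sqrt n(\hat\theta-\theta_0)/\hat\sigma$ is asymptotically standard normal.*

Since (1) is a quadratic form in $W$, the error bound extends to covariance matrices of vector statistics by polarization.

For a fixed number of clusters, some restriction on the partition is needed. Otherwise it could select whole regions according to their realized means. We allow arbitrary dependence on the data in a small part of the latent space.

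**Definition 1.** A partition $\{\mathcal C_\ell\}$ is *stable with exponent* $c\in(0,1]$ if there is a partition $\{D_\ell\}$ of $\mathbb T$, independent of $\omega$, for which the following hold with probability tending to one. First, $\min_\ell|D_\ell|\ge N^{d-o(1)}$. Second, for all but $N^{d-c+o(1)}$ cells $x$, if $x\in D_\ell$ then every unit within distance $\Lambda$ of $x$ belongs to $\mathcal C_\ell$. The sets $D_\ell$ may be defined on an enlarged probability space.

**Theorem 3 (Few Clusters).** *Suppose Assumptions 1–5 hold and $L$ is fixed. Let the partition be stable with exponent $c$ and have maximal conductance at most $N^{-1+o(1)}$ with probability tending to one. If $(1-\gamma)d/2<\min\{c,\gamma/k\}$, then under the null, $(T_\ell/\sigma)_{\ell=1}^L$ converges in distribution to $L$ independent standard normals. The rejection probability of the blurred test tends to $\lfloor\alpha2^{L-1}\rfloor/2^{L-1}\le\alpha$.*

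**Proposition 2.** *Under Assumptions 1–3, partition (3) is stable with exponent $1/2$. Its maximal conductance is at most $N^{-1+o(1)}$ with probability tending to one.*

Our last result relaxes homogeneity. It allows the latent space to have a boundary and the model to change gradually, provided the local mean of $W_i$ is essentially constant.

**Assumption 6 (Local Homogeneity).** For some $c\in(0,1)$ and all but $N^{d-c}$ cells $z$, there is a comparison model satisfying Assumptions 1–3, uniformly in $z$, with two properties. Its estimand is within $N^{-c}$ of $\theta_0$. The joint law of its records within distance $N^c$ of $z$ is within $N^{-c}$ of the actual law in total variation.

**Theorem 4.** *Under Assumptions 1 and 4–6 with $\gamma<\min\{c/d,1/4\}$, we have $\hat\sigma/\sigma\overset{p}{\to}1$, and $\sqrt n(\hat\theta-\theta_0)/\hat\sigma$ is asymptotically standard normal.*

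## 5 Geometric and Strategic Networks

Let $d\ge2$, and let positions $X_i$ form a Poisson process of fixed intensity $\lambda$ on the continuous torus $[0,N)^d$. Let $\mathcal N$ be the largest component. Let $W_i$ be a function of the rooted subnetwork within a fixed path distance of $i$, bounded by a polynomial in that subnetwork's size. Degrees, subgraph counts and individual clustering coefficients all qualify.

**Example 1 (Random geometric graph).** Points are linked if $\|X_i-X_j\|\le1$, and $\lambda$ exceeds the critical intensity for percolation.

**Example 2 (Strategic formation).** Following Leung and Moon (2026), let the network solve

$$
A_{ij}=\mathbf 1\{V(\|X_i-X_j\|,Z_i,Z_j,S_{ij},\varepsilon_{ij})>0\}.
$$

Here $V$ is symmetric in the two units, the $Z_i$ are i.i.d. types, and the $\varepsilon_{ij}$ are i.i.d. pair shocks. Positions, types and shocks are mutually independent. The statistic $S_{ij}$ depends on the other links involving $i$ or $j$, for instance through their number of common neighbors.

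Call a pair *sure* if $V>0$ for every value of $S_{ij}$, and *possible* if $V>0$ for some value. A possible pair that is not sure is *undecided*. We assume the following, uniformly over types.

1. A pair at distance $t$ is possible with probability at most $C_0e^{-c_0t}$.
2. A pair at distance at most $2\sqrt d$ is sure with probability at least $p_0>0$.
3. A pair at distance $t$ is undecided with probability at most $g(t)$, where $\lambda\int_{\mathbb R^d} g(\|y\|)\,dy<1$.
4. An equilibrium exists. It is selected separately on each component of the graph of undecided pairs, by a translation-invariant rule that uses only the primitives of that component and its sure neighbors.

The last two conditions are versions of Leung and Moon's restrictions on interaction strength and equilibrium selection. They are automatic when $V$ does not depend on $S_{ij}$. That case includes the random connections model with bounded types and logistic shocks considered by Leung (2023).

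**Proposition 3.** *Assumptions 1–3 hold in Example 1. They hold in Example 2 if $\lambda$ exceeds a constant depending only on $(d,C_0,c_0,p_0)$. If Example 1 is defined on the cube $[0,N]^d$ instead of the torus, then Assumption 1 holds, and Assumption 6 holds for every $c<1/2$.*

Because $\lambda$ is fixed, these networks have bounded expected degree.

## 6 Conclusion

When a network supplies both the data and the clusters, low conductance does not ensure valid inference. Under local, homogeneous formation and local connectivity, blurring at increasing radii removes the effect of this double use. The variance of a giant-component average can then be estimated from one network without observing positions.

The results are asymptotic, and we have not studied finite-sample performance. Our examples use a Poisson number of units; conditioning on that number changes the variance and is not covered. We also leave open when spectral clustering is stable in the sense of Definition 1.

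## Appendix

### A.1 Preliminaries

Write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le N^{o(1)}Y$, with a nonrandom factor that is uniform over cells, slots and admissible $b$. We treat $b$ as nonrandom. Every approximation involving $b$ is proved w.o.p., so a union bound over its at most $N$ values covers data-dependent choices.

Let $\mathcal G$ be the event in Assumptions 1(a) and 3, intersected with all its translates. Replace $\Phi_x$ by the empty record whenever it violates the bounds in Assumption 1(a). Let $n_x$ be the number of units in $\Phi_x$, and $Y_x$ their sum of $W_i-\theta_0$. These variables are $\tilde O(1)$ and are independent across sets of cells more than $2\Lambda$ apart.

They equal the actual cell totals on $\mathcal G$. By Assumption 1(b), substituting them changes means and variances by $O(N^{-D})$ for every $D$, and we suppress such terms. With $\nu=\mathbf En_0$, we have

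$$
1\lesssim\nu\lesssim1,\qquad \mathbf EY_x=0,\qquad \sum_y\operatorname{Cov}(Y_0,Y_y)=\nu\sigma^2 .
$$

To compare networks with different units, we index everything by the fixed set of slots $\mathbb T\times\{1,\dots,\Lambda\}$. On $\mathcal G$, let $a_i$ indicate that slot $i$ is occupied. Let $e_i=W_i-\theta_0$ if it is, and $e_i=0$ otherwise. Let $\hat\imath=i$ if $i$ is occupied. Otherwise let $\hat\imath$ be a unit in a nearest nonempty cell, with ties broken by a fixed ordering of displacements and slot numbers. Extend $\rho$ to a pseudometric on slots by $\rho(i,u)=\rho(\hat\imath,\hat u)$. Then

$$
1+\rho(i,u)\lesssim1+|x_i-x_u|\lesssim1+\rho(i,u). \tag{A.1}
$$

Define

$$
w_j(i,u)=(1-\rho(i,u)/r_j)_+,\qquad
t_j(i)=\sum_va_vw_j(i,v),\qquad
p_j(i,u)=\frac{w_j(i,u)}{t_j(i)},
$$

and $K_j(i,u)=a_up_j(i,u)$. These matrices are row-stochastic, and their product agrees with $K$ on occupied slots. Off $\mathcal G$, set all slot-indexed quantities to zero.

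Say that $F(\omega)$ has *influences* $h=(h_x)$ on an event $\mathcal E$ if $h_x\ge0$ and

$$
|F(\omega)-F(\omega')|\le h_x(\omega)+h_x(\omega')
$$

whenever $\omega,\omega'\in\mathcal E$ differ only at $x$. Write $\|h\|=(\sum_xh_x^2)^{1/2}$. Below, a prime denotes evaluation at $\omega'$.

**Lemma 1.** *Let $|F|\le N^{O(1)}$, let $v\ge N^{-O(1)}$ be nonrandom, and let $\mathcal E$ hold w.o.p. If $F$ has influences on $\mathcal E$ with $\|h\|\lesssim v$, then $|F-\mathbf EF|\lesssim v$ w.o.p.*

*Proof.* Set $h_x=2\sup|F|$ off $\mathcal E$, so that the influence inequality holds everywhere. Order the cells. Let $\mathcal F_x$ and $\mathcal F_{x-}$ be generated by the primitives up to $x$, respectively including and excluding it. Resampling $\omega_x$ shows that the martingale increment of $F$ at $x$ is bounded in absolute value by $\mathbf E[h_x\mid\mathcal F_x]+\mathbf E[h_x\mid\mathcal F_{x-}]$.

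The dual Doob inequality states that $\|\sum_x\mathbf E[\xi_x\mid\mathcal F_x]\|_{L^q}\le q\|\sum_x\xi_x\|_{L^q}$ for $\xi_x\ge0$, $q\ge1$ and any filtration. Combining it with the inequalities of Burkholder and Jensen gives

$$
\|F-\mathbf EF\|_{L^{2q}}\le C_q\Big\|\sum_xh_x^2\Big\|_{L^q}^{1/2}\lesssim v
$$

for every fixed $q$. By Markov's inequality, $|F-\mathbf EF|\le N^\delta v$ w.o.p. for every $\delta>0$. Let $\delta$ tend to zero sufficiently slowly. ∎

Call two slots *adjacent* if their cells are at distance at most one. Let $\operatorname{Lip}(g)$ be the largest difference of $g$ across adjacent slots.

**Lemma 2.** *The following hold on $\mathcal G$, with $r=r_j$.*

*(a) $r^d\lesssim t_j(i)\lesssim r^d$ and $p_j\lesssim r^{-d}$. Also, $p_j(i,u)=0$ unless $|x_i-x_u|\lesssim r$.*

*(b) In either argument, $\operatorname{Lip}(p_j)\lesssim r^{-d-1}$.*

*(c) For every $g$, $\operatorname{Lip}(K_jg)\lesssim\operatorname{Lip}(g)$ and $\|K_jg-g\|_\infty\lesssim r\operatorname{Lip}(g)$.*

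*Proof.* The support claim and the upper bound on $t_j$ follow from (A.1). Also by (A.1), $w_j(i,\cdot)\ge1/2$ on a cube of radius $rN^{-o(1)}$ around $x_i$. Every cube of radius $\Lambda$ contains a unit, which gives the lower bound and proves (a).

Moving one argument to an adjacent slot changes $w_j$ by $\tilde O(r^{-1})$ and $t_j$ by $\tilde O(r^{d-1})$. This proves (b).

For adjacent $i_1,i_2$, the unit row sums give

$$
K_jg(i_1)-K_jg(i_2)=\sum_v\big(K_j(i_1,v)-K_j(i_2,v)\big)\big(g(v)-g(i_1)\big).
$$

There are $\tilde O(r^d)$ nonzero terms, each $\tilde O(r^{-d-1}\cdot r\operatorname{Lip}(g))$. The last claim follows from the support bound. ∎

**Lemma 3.** *On $\mathcal G$, the distance $\rho(i,u)$ has influences of norm $\tilde O(N^{1/2})$. The entry $p_j(i,u)$ has influences $h^j_x(i,u)$ of norm $\tilde O(r_j^{-d-1/2})$, which vanish unless $|x-x_i|+|x-x_u|\lesssim r_j$.*

*Proof.* Choose a shortest path $v_0,\dots,v_s$ from $\hat\imath$ to $\hat u$ under $\omega$. Let $\Gamma$ be the set of cells within distance $3\Lambda$ of it, so that $|\Gamma|\lesssim1+\rho(i,u)$. Let $\omega'\in\mathcal G$ differ from $\omega$ only at $x$. Records more than $\Lambda$ from $x$ are unchanged. If $x\notin\Gamma$, the path and both representatives $\hat\imath,\hat u$ are unchanged, so $\rho'(i,u)\le\rho(i,u)$.

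In every case, $\rho'(i,u)\le\rho(i,u)+\tilde O(1)$. To see this, take the first and last vertices of the path within $2\Lambda$ of $x$, if there are any. The links before the first and after the last survive. By (A.1) for $\omega'$, the $\rho'$-distance between these two slots is $\tilde O(1)$, as are $\rho'(i,v_0)$ and $\rho'(v_s,u)$. The triangle inequality gives the claim.

The same statements hold with $\omega$ and $\omega'$ exchanged. Hence $N^{o(1)}\mathbf 1\{x\in\Gamma\}$ are influences for $\rho(i,u)$, which proves the first assertion.

Put $r=r_j$. If $w_j'(i,u)<w_j(i,u)$, then $\rho(i,u)<r$ and $x\in\Gamma$. Thus $w_j(i,u)$ has influences

$$
N^{o(1)}r^{-1}\mathbf 1\{\rho(i,u)<r,\ x\in\Gamma\},
$$

whose norm is $\tilde O(r^{-1/2})$. Summing over the second argument, and allowing for the $\tilde O(1)$ changed occupancies, gives influences for $t_j(i)$ of norm $\tilde O(r^{d-1/2}+r^{d/2})=\tilde O(r^{d-1/2})$. They vanish unless $|x-x_i|\lesssim r$. Finally,

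$$
|p_j'(i,u)-p_j(i,u)|\lesssim r^{-d}|w_j'(i,u)-w_j(i,u)|+r^{-2d}|t_j'(i)-t_j(i)|,
$$

and the left side vanishes unless $|x_i-x_u|\lesssim r$. ∎

We also use the following result of Baldi and Rinott (1989). Consider a sum of $m$ variables bounded by $B$, with variance $s^2$ and a dependency graph of maximal degree at most $\Delta\ge1$. The standardized sum is within $O((m\Delta^2B^3/s^3)^{1/2})$ of the standard normal in Kolmogorov distance.

### A.2 Proofs

**Proof of Theorem 1.** For $1\le m\le k$, define row vectors $\mu_0=e$ and $\mu_m=\mu_{m-1}K_m$. Put

$$
M_m(u)=\sum_i\mu_{m-1}(i)p_m(i,u),
$$

so that $\mu_m(u)=a_uM_m(u)$. Its counterpart with nonrandom weights is

$$
M_m^*(z)=\sum_xf_m(z-x)Y_x,\qquad f_m(y)=\mathbf E\,p_m\big((0,1),(y,1)\big).
$$

The function $f_m$ inherits the size, support and Lipschitz bounds of Lemma 2. By Lemmas 1–3 and homogeneity, w.o.p.,

$$
|p_m(i,u)-f_m(x_u-x_i)|\lesssim r_m^{-d-1/2},\qquad |M_m^*(z)|\lesssim r_m^{-d/2} \tag{A.2}
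$$

for all $i,u,z$. Set $r_0=1$ and $\epsilon_0=0$, and define recursively

$$
B_m=r_m^{-d/2}(1+\epsilon_m),\qquad
\epsilon_m=r_m^{-1}\sum_{j=1}^mr_j^{(d+1)/2}B_{j-1}.
$$

We show by induction on $m\ge1$ that, w.o.p.,

$$
\max_u|M_m(u)-M_m^*(x_u)|\lesssim v_m:=r_m^{-d/2}\big(b^{-1}+r_m^{-1/2}+\epsilon_m\big). \tag{A.3}
$$

Together with (A.2), this implies $\|\mu_m\|_\infty\lesssim B_m$, a bound that is trivial for $m=0$. We may therefore work on an event $\mathcal E\subseteq\mathcal G$ of overwhelming probability on which (A.2) holds and $\|\mu_j\|_\infty\lesssim B_j$ for all $j<m$.

*Step 1: a telescoping identity.* Fix a slot $u$. Let $g_{m-1}=p_m(\cdot,u)$ and $g_{j-1}=K_jg_j$ for $1\le j<m$. By Lemma 2, each $g_j$ is supported within distance $\tilde O(r_m)$ of $x_u$ and has $\operatorname{Lip}(g_j)\lesssim r_m^{-d-1}$. Lemma 2(c) and (A.2) give

$$
|g_0(i)-f_m(x_u-x_i)|\lesssim r_m^{-d}\big(b^{-1}+r_m^{-1/2}\big). \tag{A.4}
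$$

Let $F=M_m(u)-M_m^*(x_u)$. For $\omega,\omega'\in\mathcal E$ differing only at $x$,

$$
\begin{aligned}
F'-F={}&\sum_i(e_i'-e_i)\big(g_0(i)-f_m(x_u-x_i)\big)
+\sum_{j=1}^{m-1}\mu_{j-1}'(K_j'-K_j)g_j\\
&+\sum_i\mu_{m-1}'(i)\big(p_m'(i,u)-p_m(i,u)\big).
\end{aligned} \tag{A.5}
$$

All terms vanish unless $x$ lies in a nonrandom cube $Q$ of radius $\tilde O(r_m)$ around $x_u$.

*Step 2: influences.* The first sum in (A.5) has $\tilde O(1)$ nonzero terms. By (A.4), it contributes influences of norm $\tilde O(r_m^{-d/2}(b^{-1}+r_m^{-1/2}))$.

Consider the $j$th term of the second sum. The rows of $K_j'-K_j$ sum to zero, so this term equals

$$
\sum_{i,v}\mu_{j-1}'(i)\,(K_j'-K_j)(i,v)\,\big(g_j(v)-g_j(i)\big).
$$

Whenever the middle factor is nonzero, the last factor is $\tilde O(r_jr_m^{-d-1})$. Let $H_x=\sum_{i,v}h^j_x(i,v)$. Only $\tilde O(1)$ occupancies change, and the column sums of $p_j$ are $\tilde O(1)$. Hence

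$$
\sum_{i,v}|(K_j'-K_j)(i,v)|\lesssim1+H_x+H_x'.
$$

The sum $H_x$ has $\tilde O(r_j^{2d})$ nonzero terms. As $x$ ranges over $Q$, only $\tilde O(r_m^dr_j^d)$ pairs $(i,v)$ occur. Cauchy–Schwarz and Lemma 3 yield

$$
\sum_{x\in Q}H_x^2\lesssim r_j^{2d}\cdot r_m^dr_j^d\cdot r_j^{-2d-1}=r_m^dr_j^{d-1}.
$$

The $j$th term therefore contributes influences of norm

$$
\tilde O\big(r_m^{-d/2-1}\,r_j^{(d+1)/2}B_{j-1}\big). \tag{A.6}
$$

By Lemma 3 and the triangle inequality, the last sum in (A.5) contributes norm $\tilde O(B_{m-1}r_m^{-1/2})$. This is (A.6) with $j=m$. Adding the contributions and applying Lemma 1 gives $|F-\mathbf EF|\lesssim v_m$ w.o.p.

*Step 3: the mean.* We have $\mathbf EF=\mathbf EM_m(u)$. By Lemma 2(b), $M_m$ varies by $\tilde O(B_{m-1}/r_m)=\tilde O(v_m)$ within a cell. Let $\beta=\mathbf EM_m((0,1))$. By homogeneity and Step 2, w.o.p.,

$$
M_m(u)=M_m^*(x_u)+\beta+\tilde O(v_m)\quad\text{for all }u. \tag{A.7}
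$$

Since every $K_j$ is row-stochastic, $\sum_u\mu_m(u)=\sum_xY_x$ on $\mathcal G$. By homogeneity, the total of $\mu_m$ in cell $0$ has mean zero. Sum (A.7) over the occupied slots of that cell and take expectations:

$$
0=\mathbf E[n_0M_m^*(0)]+\nu\beta+\tilde O(v_m).
$$

Only $\tilde O(1)$ of the $Y_x$ are correlated with $n_0$, so the first term is $\tilde O(r_m^{-d})=\tilde O(v_m)$. Thus $\beta=\tilde O(v_m)$, which completes the induction.

*Step 4: the recursion.* The definitions give

$$
\epsilon_m=b^{-1}\epsilon_{m-1}+b^{(d-m)/2}(1+\epsilon_{m-1}).
$$

Hence $1+\epsilon_d\lesssim b^{d(d-1)/4}$ and $\epsilon_{d+1}\lesssim b^{d(d-1)/4-1/2}$. For $m\ge d+2$, we have $\epsilon_m\le2(1+\epsilon_{m-1})/b$. Assumption 4 implies $k\ge d+2$, so

$$
\epsilon_k\lesssim b^{-1}+b^{d(d-1)/4-1/2-(k-d-1)}\lesssim b^{-1}.
$$

The last step uses $k\ge(d^2+3d+6)/4$. With $f=f_k$, (A.4) gives (4) and (A.3) gives (5). ∎

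**Consequences.** Write $M^*=M_k^*$ and $\|f\|^2=\sum_yf(y)^2$. For a slot $i$ in cell $0$, the identity $\sum_uK_k(i,u)=1$ and (A.2) give $\sum_yn_yf(y)=1+\tilde O(b^{-1})$ w.o.p. Taking expectations, and then using Cauchy–Schwarz on the support of $f$,

$$
\nu\sum_yf(y)=1+\tilde O(b^{-1}),\qquad R^{-d}\lesssim\|f\|^2\lesssim R^{-d}. \tag{A.8}
$$

Applying (4), and Lemma 1 to weighted sums of the $n_x$, we obtain w.o.p., for all units $u$,

$$
\sum_{i\in\mathcal N}K_{iu}=1+\tilde O(b^{-1}),\qquad
\sum_{i\in\mathcal N}K_{iu}^2=\nu\|f\|^2\big(1+\tilde O(b^{-1})\big). \tag{A.9}
$$

Lemma 1 also gives $n=\nu N^d+\tilde O(N^{d/2})$ and $\hat\theta-\theta_0=\tilde O(N^{-d/2})$ w.o.p.

**Proof of Theorem 2.** Define

$$
\xi_z=\sum_{u\in\mathcal N:\,x_u=z}\frac{\mu_k(u)^2}{\sum_{i\in\mathcal N}K_{iu}^2},\qquad
\xi_z^*=\frac{n_zM^*(z)^2}{\nu\|f\|^2},
$$

with $\xi_z=0$ off $\mathcal G$. By (5), (A.2) and (A.9), $\xi_z=\xi_z^*+\tilde O(b^{-1})$ w.o.p. Centering at $\hat\theta$ instead of $\theta_0$ changes $\mu_k(u)$ by $\tilde O(N^{-d/2})$. Therefore, w.o.p.,

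$$
\hat\sigma^2=\frac1n\sum_z\xi_z^*+\tilde O\big(b^{-1}+(R/N)^{d/2}\big).
$$

Changing one primitive changes $\tilde O(1)$ of the $n_z$. It also changes $\tilde O(R^d)$ of the $M^*(z)$, each by $\tilde O(R^{-d})$. On the event (A.2), it thus changes $\sum_z\xi_z^*$ by $\tilde O(R^{d/2})$. By Lemma 1, this sum is within $\tilde O((NR)^{d/2})$ of $N^d\,\mathbf E\xi_0^*$ w.o.p.

It remains to compute the mean. Deleting from $M^*(0)$ the terms with $|x|\le2\Lambda$ changes it by $\tilde O(R^{-d})$ and makes it independent of $n_0$. Hence

$$
\mathbf E[n_0M^*(0)^2]=\nu\,\mathbf EM^*(0)^2+\tilde O(R^{-3d/2}).
$$

Since $\operatorname{Lip}(f)\lesssim R^{-d-1}$ and covariances vanish beyond distance $2\Lambda$,

$$
\mathbf EM^*(0)^2=\|f\|^2\nu\sigma^2+\tilde O(R^{-d-1}).
$$

It follows that

$$
\mathbf E\xi_0^*=\nu\sigma^2+\tilde O(b^{-1}),\qquad
\mathbf E\xi_0=\sum_y\operatorname{Cov}(Y_0,Y_y)+\tilde O(b^{-1}). \tag{A.10}
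$$

This proves the error bound. Under Assumption 5, the Baldi–Rinott bound shows that $\sum_xY_x/(\nu N^d\sigma^2)^{1/2}$ is asymptotically standard normal. Slutsky's theorem finishes the proof. ∎

**Proof of Theorem 3.** Since $\{D_\ell\}$ is independent of $\omega$, we may condition on it. It suffices to treat nonrandom sequences of partitions $\{D_\ell\}$ along which the hypotheses hold with conditional probability tending to one. Below, $\delta>0$ is a constant that may decrease from line to line. Fix $\ell$ and write $D=D_\ell$.

We first claim that, for all $y$,

$$
\sum_x|\mathbf 1_D(x+y)-\mathbf 1_D(x)|\lesssim N^{d-c}+|y|N^{d-1}. \tag{A.11}
$$

Both sides are nonrandom, so it suffices to consider one realization in $\mathcal G$ satisfying the stability and conductance bounds. It has $\tilde O(N^{d-1})$ links between clusters. Fix a lattice path from $0$ to $y$ of length at most $d|y|$.

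Suppose $x$ contributes to the sum and neither $x$ nor $x+y$ is exceptional in Definition 1. Then two consecutive cells on the path translated by $x$ have nearest units in different clusters. By Assumption 3, a link between clusters lies within distance $\tilde O(1)$ of these cells. Each such link accounts for $\tilde O(|y|)$ values of $x$, which proves (A.11).

Next, (5), (A.2) and stability give

$$
\sum_iq_{i\ell}(W_i-\theta_0)=\sum_{u\in\mathcal C_\ell}\mu_k(u)
=\sum_{z\in D}n_zM^*(z)+\tilde O\big(N^dR^{-d/2}(b^{-1}+N^{-c})\big).
$$

The condition on $\gamma$ makes the error $O(N^{d/2-\delta})$. It also implies $\gamma>1/2$.

Let $G=\sum_{z\in D}(n_z-\nu)M^*(z)$. Its mean is $\tilde O(N^dR^{-d})$. By Lemma 1, w.o.p., $\sum_{z\in D}(n_z-\nu)f(z-x)=\tilde O(R^{-d/2})$ for every $x$. On this event and (A.2), changing one primitive changes $G$ by $\tilde O(R^{-d/2})$. A second application of Lemma 1 gives $G=\tilde O((N/R)^d)=O(N^{d/2-\delta})$ w.o.p.

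What remains is

$$
\nu\sum_{z\in D}M^*(z)=\sum_x\chi(x)Y_x,\qquad \chi(x)=\nu\sum_yf(y)\mathbf 1_D(x+y).
$$

By (A.8) and (A.11), $\chi=\tilde O(1)$ and $\sum_x|\chi(x)-\mathbf 1_D(x)|=O(N^{d-\delta})$. Lemma 1 lets us replace $\chi$ by $\mathbf 1_D$. Thus, with probability tending to one,

$$
\sum_iq_{i\ell}(W_i-\theta_0)=\sum_{x\in D_\ell}Y_x+O(N^{d/2-\delta}).
$$

Applying (A.11) with $|y|\le2\Lambda$ gives

$$
\operatorname{Cov}\Big(\sum_{x\in D_\ell}Y_x,\sum_{x\in D_m}Y_x\Big)=\nu\sigma^2|D_\ell|\,\mathbf 1\{\ell=m\}+\tilde O(N^{d-c}).
$$

By (A.9), stability and Lemma 1, both $\sum_iq_{i\ell}$ and $|\mathcal C_\ell|$ equal $\nu|D_\ell|(1+o_p(1))$. Since $\nu\sigma^2|D_\ell|\ge N^{d-o(1)}$, the Baldi–Rinott bound and the Cramér–Wold device give the stated limit.

In the limit, the $2^{L-1}$ values $|\sum_\ell\pi_\ell T_\ell|$ obtained by identifying $\pi$ with $-\pi$ are almost surely distinct. By sign symmetry, the rank of the observed value is uniform. The continuous mapping theorem gives the rejection probability. ∎

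**Proof of Proposition 2.** Divide $\mathbb T$ into boxes with sides of order $N^{1/2}$. By Lemma 1, w.o.p., each box contains $\nu(1+o(1))$ units per cell, uniformly over boxes. Given $\omega$, the box of a uniform unit is therefore within $o(1)$ in total variation of the box of a uniform cell. We can thus couple the seeds with i.i.d. uniform cells $z_\ell$, independent of $(\omega,U)$, so that $|x_{s_\ell}-z_\ell|=O(N^{1/2})$ with probability tending to one. The $z_\ell$ are also at least $N/\log N$ apart with probability tending to one. We work on these events.

Let $\bar\rho(x,z)=\mathbf E\rho((x,1),(z,1))$. This is a pseudometric satisfying the analog of (A.1). Put $\bar\zeta=\frac12\min_{\ell\ne m}\bar\rho(z_\ell,z_m)=N^{1+o(1)}$. Define $D_\ell$ as the set of cells $x$ for which $\ell$ minimizes the score $\bar\rho(x,z_\ell)+\bar\zeta U_\ell$. This partition is independent of $\omega$. By the triangle inequality, $D_\ell$ contains every $x$ with $\bar\rho(x,z_\ell)<\bar\zeta/2$. Hence $|D_\ell|\ge N^{d-o(1)}$.

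By Lemmas 1 and 3, $\rho(i,u)=\bar\rho(x_i,x_u)+\tilde O(N^{1/2})$ for all pairs w.o.p. A cell can therefore be exceptional only if two of its scores are within $\tilde O(N^{1/2})$. Over the draw of $U$, this has probability $\tilde O(N^{-1/2})$. Markov's inequality gives stability with exponent $1/2$.

Similarly, a link joins different clusters only if two of the scores (3) at an endpoint differ by at most $2$. Over the draw of $U$, this has probability $O(1/\zeta)=\tilde O(N^{-1})$. There are $\tilde O(N^d)$ links, and each cluster has total degree at least $|\mathcal C_\ell|\ge N^{d-o(1)}$. Markov's inequality gives the conductance bound. ∎

**Proof of Theorem 4.** Now let $\mathcal G$ be the event in Assumption 1(a), and define $n_z,Y_z,\xi_z$ as before. On $\mathcal G$, the variable $\xi_z$ depends only on records within distance $\tilde O(R)$ of $z$. Cauchy–Schwarz gives $\xi_z=\tilde O(R^d)$. It also shows that shifting the centering by $t$, with $|t|\le1$, changes $\xi_z$ by $\tilde O(R^d|t|)$.

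For a nonexceptional $z$, couple the actual and comparison records near $z$, and apply (A.10) to the comparison model. This yields

$$
\mathbf E\xi_z=\sum_y\operatorname{Cov}(Y_z,Y_y)+\tilde O(b^{-1}+R^dN^{-c}).
$$

For exceptional $z$, both the expectation and the sum are $\tilde O(R^d)$. Summing over $z$,

$$
\sum_z\mathbf E\xi_z=\sigma^2\,\mathbf En+\tilde O\big(N^d(b^{-1}+R^dN^{-c})\big).
$$

The coupling also gives $\mathbf En\ge N^{d-o(1)}$. By Lemma 1, $n=\mathbf En+\tilde O(N^{d/2})$ and $\hat\theta-\theta_0=\tilde O(N^{-d/2})$ w.o.p. One primitive changes $\sum_z\xi_z$ by $\tilde O(R^{2d})$. Lemma 1 and the centering bound then give, w.o.p.,

$$
n\hat\sigma^2=\sum_z\mathbf E\xi_z+\tilde O(N^{d/2}R^{2d}).
$$

By the restriction on $\gamma$, all errors are $O(N^{d-\delta})$ for some $\delta>0$. Conclude as in Theorem 2. ∎

**Proof of Proposition 1.** (a) Let $J_x$ indicate a leaf in cell $x$, and let $\bar J$ be its average over cells. Then $\theta_0=1/3$, $\nu=3/2$ and $\sigma^2=2/27$. Also, $(1-\hat\theta)\bar J=\hat\theta$.

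Let $V_t$ be the number of lattice points in an $\ell^1$ ball of radius $t$. The path distance between distinct units is the $\ell^1$ distance between their cells, plus one for each that is a leaf. Separating the three kinds of pairs gives

$$
n\hat\sigma^2_{\rm HAC}=\hat\theta^2N^d(V_r-2V_{r-1}+V_{r-2})
+(1-\hat\theta)^2\!\!\sum_{\|x-y\|_1\le r-2}\!\!(J_x-\bar J)(J_y-\bar J).
$$

Replacing $\bar J$ by $1/2$ changes the last sum by $V_{r-2}N^d(\bar J-1/2)^2=o_p(N^d)$. The resulting sum has mean $N^d/4$ and variance $O(N^dV_{r-2})=o(N^{2d})$. Hence

$$
\hat\sigma^2_{\rm HAC}/\sigma^2=(1+V_r-2V_{r-1}+V_{r-2})(1+o_p(1)).
$$

The function $V_t$ is a polynomial of degree $d$ with positive leading coefficient, and it equals $2t^2+2t+1$ when $d=2$. The claim follows.

(b) Choose uniformly an isomorphism between the network of hubs and the torus lattice. Use it to cut the hubs into $L$ nearly equal slabs $D_\ell$, and assign each leaf to its hub's slab. The number of leaves in slab $\ell$ differs from $\bar J|D_\ell|$ by $O_p(N^{d/2})$. Reassign $O_p(N^{d/2})$ leaves so that each difference is at most one.

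The resulting partition cuts $O_p(N^{d-1})$ links and is stable with exponent $1$. Every unblurred cluster mean equals $\hat\theta+O(N^{-d})$, while $N^{d/2}(\hat\theta-\theta_0)$ has a nondegenerate normal limit. With probability tending to one, all $T_\ell$ are therefore nonzero and have the same sign. Only two sign vectors then attain the observed statistic, so the test rejects. ∎

### A.3 Verifying the Assumptions

**Proof of Proposition 3.** Let $\omega_x$ contain the points and types in cell $x$. Let it also contain an independent uniform variable for each ordered pair of slots whose first member is in $x$. Generate $\varepsilon_{ij}$ from the sum, modulo one, of the two uniforms for that pair.

W.o.p., every cell has at most $\log^2N$ points, and every possible link has length at most $\log^2N$. In Example 2, condition 3 dominates each component of undecided pairs by a subcritical Poisson branching process. All such components therefore have at most $\log^2N$ points w.o.p. By condition 4, the network on *all* points satisfies Assumptions 1 and 2. The same is immediate in Example 1.

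It remains to pass to the giant component. Call a point *far-reaching* if a path joins it to a point more than distance $s$ away. It suffices to find $s,s',s''=N^{o(1)}$ such that, w.o.p.:

- **(U1)** Every cell is within distance $s'$ of a far-reaching point.
- **(U2)** Any two far-reaching points within distance $3s'$ are joined by a path that stays within distance $s''$ of them.

Indeed, the far-reaching points then form one component of size at least $N^{d-o(1)}$, and every other component has size $N^{o(1)}$. Membership in the giant is thus determined locally. Each path in (U2) can be taken to have length $N^{o(1)}$, and chaining these paths gives Assumption 3.

*Example 1.* We use a result of Penrose and Pisztora (1996); see also Penrose (2003, Proposition 10.13). Fix a supercritical $\lambda$ and $\eta\in(0,1)$. For large $t$, with probability at least $1-e^{-ct}$, the graph restricted to a cube of side $t$ has a crossing component and no other component of metric diameter above $\eta t$.

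Take $s'=\log^2N$ and $s=s'/20$. Applying the result to cubes of side $s'$ gives (U1). Applying it to cubes of side $10s'$, with $\eta$ small, gives (U2).

On $[0,N]^d$, the same argument applies with the cubes shifted to lie inside the domain. This gives Assumption 1. Using the same Poisson points, the records agree w.o.p. with those on the torus, except within distance $N^{o(1)}$ of the faces. The two estimands thus differ by $\tilde O(N^{-1})$. Only $O(N^{d-1+c})$ cells are within $2N^c$ of a face, so Assumption 6 holds for $c<1/2$.

*Example 2.* Call cell $x$ *good* if, for every $y$ with $|y-x|\le1$, cell $y$ is nonempty and the points of $x\cup y$ are connected by sure links among themselves. By condition 2 and the connectivity of dense Erdős–Rényi graphs, a cell is bad with probability at most $q=Ce^{-c\lambda}$. Here and below, constants depend only on $(d,C_0,c_0,p_0)$.

Cells at mutual distance at least three are good independently. Any $m$ given cells are therefore all bad with probability at most $q^{m/5^d}$. Call a set *$*$-connected* if it is connected by steps of sup-distance one. At most $C^m$ such sets of size $m$ contain a given cell. For large $\lambda$, every $*$-component of bad cells thus has at most $\log^2N$ cells w.o.p.

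A *hole* is such a component together with the cells it encloses. Any two holes are nested or disjoint, and we keep only the maximal ones. Call a cell *open* if it lies in no hole. Open cells are good.

The exterior $*$-boundary of a finite $*$-connected subset of $\mathbb Z^d$ is connected by nearest-neighbor steps (Kesten, 1986, Lemma 2.23; Timár, 2013). For a maximal hole, this boundary consists of open cells. Any lattice path between open cells can therefore be diverted through open cells, moving it by $O(\log^2N)$. Points in open cells are thus far-reaching and satisfy (U1) and (U2), with $s=s'=\log^5N$.

To extend (U2) to all far-reaching points, we show that no network path travels distance $s$ while staying in holes. Such a path would produce distinct holes $H_1,\dots,H_t$, with $t=\lceil\log^2N\rceil$, and a possible link from a cell $y_a\in H_a$ to a cell $z_{a+1}\in H_{a+1}$ for each $a<t$.

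Fix these cells and candidate bad components, of sizes $m_a$, whose holes are disjoint. Consider three events: all the candidate cells are bad, all odd-numbered links exist, and all even-numbered links exist. Links of the same parity involve disjoint cells and so are independent. The probability of an intersection of three events is at most the geometric mean of their probabilities. Here that is at most

$$
\prod_{a\le t}q^{m_a/(3\cdot5^d)}\ \prod_{a<t}\big(C\lambda^2e^{-c_0|y_a-z_{a+1}|}\big)^{1/3}.
$$

Given one cell of $H_a$, there are at most $C^{m_a}$ choices for its bad component and for $y_a$. For large $\lambda$, summing over all choices bounds the probability of such a chain by

$$
N^d\big(C\lambda^{2/3}q^{1/(3\cdot5^d)}\big)^{t-1}\le N^d2^{-(t-1)}.
$$

This is $O(N^{-D})$ for every $D$. Hence, w.o.p., each far-reaching point is joined to a point in an open cell by a path staying within distance $O(s)$. This proves (U2). ∎

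## References

Baldi, P. and Y. Rinott (1989). On normal approximations of distributions in terms of dependency graphs. *Annals of Probability*.

Benjamini, I., R. Lyons, Y. Peres and O. Schramm (1999). Group-invariant percolation on graphs. *Geometric and Functional Analysis*.

Bester, C. A., T. Conley and C. Hansen (2011). Inference with dependent data using cluster covariance estimators. *Journal of Econometrics*.

Bhattacharyya, S. and P. Bickel (2015). Subsampling bootstrap of count features of networks. *Annals of Statistics*.

Canay, I., J. Romano and A. Shaikh (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*.

Conley, T. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics*.

Gloria, A., S. Neukamm and F. Otto (2015). Quantification of ergodicity in stochastic homogenization. *Inventiones Mathematicae*.

Ibragimov, R. and U. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business and Economic Statistics*.

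Kelejian, H. and I. Prucha (2007). HAC estimation in a spatial framework. *Journal of Econometrics*.

Kesten, H. (1986). Aspects of first passage percolation. *Lecture Notes in Mathematics* 1180.

Kesten, H. (1993). On the speed of convergence in first-passage percolation. *Annals of Applied Probability*.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. *Journal of Econometrics*.

Künsch, H. (1989). The jackknife and the bootstrap for general stationary observations. *Annals of Statistics*.

Leung, M. (2019). Inference in models of discrete choice with social interactions using network data. arXiv:1911.07106.

Leung, M. (2022). Dependence-robust inference using resampled statistics. *Journal of Applied Econometrics*.

Leung, M. (2023). Network cluster-robust inference. *Econometrica*. arXiv:2103.01470.

Leung, M. and H. R. Moon (2026). Normal approximation in large network models. *Review of Economic Studies*.

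Lin, Q., R. Lunde and P. Sarkar (2020). On the theoretical properties of the network jackknife. *ICML*.

Lunde, R. (2026). Sharp rates for the asymptotic independence of subsamples under network dependence. arXiv:2612.49079.

Miller, G., R. Peng and S. C. Xu (2013). Parallel graph decompositions using random shifts. *SPAA*.

Penrose, M. (2003). *Random Geometric Graphs*. Oxford University Press.

Penrose, M. and A. Pisztora (1996). Large deviations for discrete and continuous percolation. *Advances in Applied Probability*.

Song, K. (2016). Ordering-free inference from locally dependent data. Working paper.

Timár, Á. (2013). Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society*.
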